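# Near-Linear Smoothed Time for Matching Jobs to Machines by Two-Sided Path Cancelling

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the assignment of $n$ unit jobs with placement constraints to $m$ heterogeneous machines. Simple algorithms that cancel alternating paths solve such problems much faster in experiments than their worst-case bounds suggest. We give a smoothed analysis that applies to every placement graph. An adversary fixes the graph, with edge set $E$, and the machine capacities. A rate $\rho$ is drawn uniformly from $[0,\sigma]$, and each job is withdrawn independently with probability $\rho$. We prove that a deterministic algorithm, which cancels shortest paths found by a two-sided breadth-first search, then computes an exact maximum matching of the remaining jobs in $O(|E|\log^3(n+m)/\sigma)$ expected time, from any initial assignment. For machine-specific convex costs, at most $K$ such runs minimize both the sum cost and the maximum differential cost exactly, where $K$ counts the distinct differential costs up to the optimal maximum of the original instance. In the same model, the phase method of Hopcroft, Karp and Dinic takes $\tilde O((n/\sigma)^{1/3})$ phases in expectation. For general capacities and initial assignments, this is tight up to logarithmic factors when $\sigma\le 1/2$ and $n=\Omega(\sigma^{-2})$.**

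## I. Introduction

We consider $n$ identical jobs, each of which must be placed on one of its eligible machines among $m$ heterogeneous machines. A machine has a capacity or, more generally, a convex cost that depends on its load. With unit capacities this is maximum bipartite matching. With convex costs it is the optimal semi-matching problem, which models replicated storage, sub-carrier allocation, and data aggregation in sensor networks [1], [2].

Champati and Liang [1] studied the problem with a separate convex cost for each machine. They showed that minimizing the sum cost also minimizes the maximum differential cost, and they solved both problems by cancelling cost reducing paths. Their algorithm has an $O(n^2m^2)$ worst-case bound. On benchmark inputs, however, it was faster by orders of magnitude than the algorithm of [3], whose bound is far better. A large gap between worst-case and observed run time is also familiar for bipartite matching itself [4].

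Existing theory accounts for this gap only in part. On general graphs, cancelling shortest paths takes $O(|E|\sqrt n)$ time [5], [6], where $E$ is the set of eligible job-machine pairs. To our knowledge, near-linear bounds for this method are confined to special inputs, such as random graphs and expanders [7], [8]. Placement constraints often come from geography or from a storage layout, and they need not resemble either. Recent flow algorithms are almost linear in the worst case [9], and a near-linear bound has been announced [10]. These algorithms use much heavier machinery, and they do not explain why an elementary search is fast.

This leads us to ask whether the hard instances survive a small change in the set of jobs. We use smoothed analysis [11]. The placement graph is arbitrary, no edge is added, and no cost or capacity is perturbed. A small random fraction of the jobs is withdrawn, and the remaining instance must be solved *exactly*.

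Paths of polynomial length persist in this model, so we cannot argue that all paths are short. We show instead that few vertices need to take part in a deep search. As jobs are withdrawn one after another, each vertex passes through two critical moments: it stops being overloaded, and it stops being saturated. If the withdrawal rate is at distance $\varepsilon$ from both moments, then the vertex is only ever searched at depth $\tilde O(1/\varepsilon)$. Averaging over the rate gives a harmonic sum.

Let $N=n+m$, and let the withdrawal rate be uniform in $[0,\sigma]$. Our contributions are as follows:

- We prove a locality theorem for every placement graph. The probability that a given vertex lies at distance at least $r$ from both ends of a shortest augmenting path is $O(\log^2N/(\sigma r))$ (Theorem 2).
- We show that Two-Sided Path Cancelling (TSPC), a variant of the incremental breadth-first search of [12], finds an exact maximum matching under arbitrary machine capacities in $O(|E|\log^3N/\sigma)$ expected time (Theorem 4). The algorithm is deterministic. It knows neither $\sigma$ nor the withdrawn jobs.
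- We solve both problems of [1] exactly in $O(K|E|\log^3N/\sigma)$ expected time, where $K$ is the number of relevant differential costs (Theorem 5). For uniform machines with integer processing times, $K$ is at most the optimal makespan of the original instance.
- We show that the phase method of [5], [6] takes $\tilde O((n/\sigma)^{1/3})$ phases in expectation (Theorem 6). For $\sigma\le1/2$ and $n=\Omega(\sigma^{-2})$, suitable capacities and initial assignments force $\Omega((n/\sigma)^{1/3})$ phases (Theorem 7). The smoothed model thus separates the two ways of searching by a polynomial factor.

Section II defines the problems and the model. Section III proves the locality theorem. Section IV presents and analyzes TSPC, and Section V treats the phase method. We review related work in Section VI and conclude in Section VII.

## II. Problem Formulation and Smoothed Model

### A. Capacity, Sum Cost, and Differential Cost Problems

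Let $G=(U\cup V,E)$ be a bipartite graph without isolated vertices, with job set $U$ and machine set $V$. We assume $N\ge3$. Let $\mathrm{adj}(u)$ be the set of machines eligible for job $u$, and let $\deg(x)$ be the degree of $x$ in $G$. A *semi-matching* of $A\subseteq U$ is a map $M:A\to V$ with $M(u)\in\mathrm{adj}(u)$. The *load* $\deg_M(v)$ is the number of jobs mapped to $v$.

Given capacities $c:V\to\mathbb Z_{\ge0}$, we write $c(S)=\sum_{v\in S}c(v)$. Problem $\mathcal P_c$ is to minimize the *overflow*

$$\Phi_c(M)\triangleq\sum_{v\in V}\max\{\deg_M(v)-c(v),0\}.$$

We denote its optimal value by $\Phi_c^*(A)$. Discarding the overflowing jobs from an optimal solution leaves a largest set of jobs that fits within the capacities. For $c\equiv1$, this is a maximum matching.

Given a convex cost $g_i$ for each machine $v_i$, the *differential costs* $\beta_i(k)=g_i(k)-g_i(k-1)$ are non-decreasing in $k$. Following [1], problem $\mathcal P_{\mathbf g}^{\mathrm{sum}}$ is to minimize $\sum_i g_i(\deg_M(v_i))$. Problem $\mathcal P_{\mathbf g}^{\max}$ is to minimize the largest value of $\beta_i(\deg_M(v_i))$ over the machines with positive load. We assume that differential costs are evaluated and compared in constant time.

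### B. Smoothed Model

Fix $\sigma\in(0,1]$. An adversary chooses $G$ and the capacities or costs. Then $\rho$ is drawn uniformly from $[0,\sigma]$, and each job is withdrawn independently with probability $\rho$.

For the analysis, we give each job an independent uniform number $\tau_u\in[0,1]$, independent also of $\rho$, and define

$$U_t\triangleq\{u\in U:\tau_u>t\}.$$

The instance to be solved has job set $U_\rho$.

**Definition 1.** *A semi-matching of $U_\rho$, or a list of them, is observable if it is determined by the adversary's choices, $\rho$, $U_\rho$, and independent coin tosses.*

Anything that an algorithm computes from the instance is observable. So is an initial semi-matching chosen by an adversary who has seen the instance.

### C. Example Cost Functions

Let $\Gamma^*$ be the optimal value of $\mathcal P_{\mathbf g}^{\max}$ for the full job set $U$. Define

$$\Lambda\triangleq\{\beta_i(k): v_i\in V,\ 1\le k\le\deg(v_i),\ \beta_i(k)\le\Gamma^*\},\qquad K\triangleq|\Lambda|. \tag{1}$$

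*Sum completion time and makespan:* If a job takes time $s_i$ on $v_i$, these objectives correspond to $\beta_i(k)=s_ik$. For positive integers $s_i$, as in the experiments of [1], we have $K\le\Gamma^*$.

*Rounded costs:* Suppose that $g_i(0)\ge0$ and $\beta_i(1)\ge\beta_{\min}>0$ for all $i$. Rounding each differential cost up to a power of $1+\eta$ preserves convexity and changes both objectives by a factor of at most $1+\eta$. The rounded instance has $K\le2+\log_{1+\eta}(\Gamma^*/\beta_{\min})$.

## III. Optimality Conditions and Locality of Augmenting Paths

In this section the capacities $c$ are fixed. We first recall the structure of optimal solutions. We then compare an instance with a slightly larger one and a slightly smaller one, and combine the two comparisons.

### A. Optimality for $\mathcal P_c$

Let $M$ be a semi-matching of $A$. A machine $v$ is a *source* if $\deg_M(v)>c(v)$ and a *sink* if $\deg_M(v)<c(v)$. The digraph $H(M)$ on $A\cup V$ has, for each job $u\in A$, the arc $M(u)\to u$ and the arcs $u\to v$ for all $v\in\mathrm{adj}(u)$, including $v=M(u)$.

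An *augmenting path* is a simple path in $H(M)$ from a source to a sink. To *cancel* a path between two machines is to reassign each of its jobs to the next machine on the path. Cancelling an augmenting path lowers $\Phi_c$ by one and creates no new source or sink.

Lengths count arcs. Let $a_M(x)$ be the distance from the set of sources to $x$, and let $b_M(x)$ be the distance from $x$ to the set of sinks. Let $D(M)$ be the length of a shortest augmenting path. Any of these may be infinite. For every vertex $x$,

$$D(M)\le a_M(x)+b_M(x). \tag{2}$$

The next two lemmas are standard [5], [13], [14]. We prove them in the form that we need.

**Lemma 1.** *A semi-matching $M$ of $A$ is optimal for $\mathcal P_c$ if and only if $D(M)=\infty$. In that case the sets*

$$Z^-(A)\triangleq\{v\in V:a_M(v)<\infty\},\qquad Z^+(A)\triangleq\{v\in V:b_M(v)=\infty\}$$

*do not depend on $M$, and both can only grow when jobs are added to $A$. If $W$ is the complement in $V$ of either set, then $W$ contains no source, and $M$ maps into $W$ every job of $A$ that has a neighbor in $W$.*

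*Proof.* If $D(M)<\infty$, then $M$ is not optimal. For $S\subseteq V$, let

$$f_A(S)=|\{u\in A:\mathrm{adj}(u)\subseteq S\}|-c(S).$$

For all $M$ and $S$,

$$f_A(S)\le\sum_{v\in S}(\deg_M(v)-c(v))\le\Phi_c(M).$$

Equality holds throughout if and only if $S$ contains every source, contains no sink, and contains $\mathrm{adj}(u)$ whenever $M(u)\in S$. If $D(M)=\infty$, the two sets in the statement are the smallest and the largest sets with these properties. Hence $M$ is optimal, and they are the smallest and the largest maximizers of $f_A$. The same properties give the claim about $W$.

For $A\subseteq A'$, checking each job separately gives

$$f_A(S\cap S')+f_{A'}(S\cup S')\ge f_A(S)+f_{A'}(S').$$

If $S$ maximizes $f_A$ and $S'$ maximizes $f_{A'}$, then $S\cap S'$ and $S\cup S'$ do so as well, respectively. Therefore $Z^\pm(A)\subseteq Z^\pm(A')$. □

We call the machines in $Z^-(A)$ *overloaded* for $A$, and those in $Z^+(A)$ *saturated* for $A$.

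**Lemma 2.** *If $j=\Phi_c(M)-\Phi^*_c(A)$, then $M$ has $j$ augmenting paths, no two of which share a job.*

*Proof.* Cancel $j$ augmenting paths in succession to reach an optimum $M^*$. Loads fall only at sources of $M$, by $j$ in total, and rise only at sinks of $M$. Draw an arc $M(u)\to M^*(u)$ for each job whose machine has changed. Flow decomposition gives $j$ arc-disjoint paths from sources to sinks, and each of them is an augmenting path of $M$. □

### B. Comparison with a Larger Instance

A *partial assignment* maps some of the jobs to eligible machines within the capacities. An *alternating path* for it goes from a job to an eligible machine, from there to a job assigned to that machine, and so on. For $0<\varepsilon\le1/2$, let

$$L(\varepsilon)\triangleq\frac{32\ln^2N}{\varepsilon}.$$

Random withdrawals do not turn the graph into an expander. The following theorem shows that the particular sets reached by an alternating search do expand. It holds for all partial assignments at once, including those chosen after the withdrawals.

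**Theorem 1.** *Let $J$ be a set of at most $N$ jobs that can all be assigned, within the capacities, to a set $W$ of at most $N$ machines. Form $J'$ by withdrawing each job of $J$ independently with probability at least $\varepsilon$. With probability at least $1-2N^{-8}$, the following holds. For every partial assignment $\mu$ of $J'$ to $W$ and every unassigned job $u\in J'$, some alternating path with at most $L(\varepsilon)/2$ machines leads from $u$ to a machine of $W$ with spare capacity.*

*Proof.* Delete the machines of capacity zero from $W$, and ignore all edges that do not end in $W$. For $Y\subseteq W$, the subsets of $J$ that can be assigned to $W\setminus Y$ are the independent sets of a transversal matroid. Call its minimal dependent sets *$Y$-circuits*. They are defined before any job is withdrawn.

We first count them. Let $c(Y)=w$. Since $J$ can be assigned to $W$, a base of the matroid omits at most $w$ jobs. In particular, there is no $Y$-circuit if $w=0$. Given a $Y$-circuit $C$, choose $e\in C$ and extend $C\setminus\{e\}$ to a base $B$. Then $C$ is the unique circuit in $B\cup\{e\}$. So $C$ is determined by a list of the jobs outside $B$ that begins with $e$. Thus there are at most $N^w$ $Y$-circuits. There are also at most $N^w$ sets $Y$ with $c(Y)=w$.

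Let $\gamma=10\ln N/\varepsilon$. A fixed set of more than $\gamma w$ jobs is contained in $J'$ with probability at most $N^{-10w}$. Except with probability $\sum_{w\ge1}N^{-8w}\le2N^{-8}$, we therefore have

$$|C|\le\gamma\,c(Y)\quad\text{for every $Y$ and every $Y$-circuit }C\subseteq J'. \tag{3}$$

Assume (3), and fix $\mu$ and $u$. Put $B_0=\emptyset$ and

$$C_k=\{u\}\cup\mu^{-1}(B_k),\qquad B_{k+1}=\bigcup_{u'\in C_k}\mathrm{adj}(u'),\qquad Y_k=B_{k+1}\setminus B_k.$$

The sets $B_k$ are increasing. Each machine in $B_k$ is reached from $u$ by an alternating path with at most $k$ machines, all in $B_k$.

Suppose that no machine of $B_{k+1}$ has spare capacity. We claim that $C_k$ is a $Y_k$-circuit. It is dependent, because it has $1+c(B_k)$ jobs and its neighbors outside $Y_k$ lie in $B_k$. The set $C_k\setminus\{u\}$ is assigned to $B_k$ by $\mu$. For any other job $u'\in C_k$, take a simple alternating path from $u$ to $\mu(u')$ whose machines lie in $B_k$. Moving each of its jobs forward and removing $u'$ assigns $C_k\setminus\{u'\}$ to $B_k$. This proves the claim.

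By (3),

$$|C_{k+1}|=|C_k|+c(Y_k)\ge(1+1/\gamma)|C_k|.$$

Hence, if $B_k$ has no spare capacity, then $N\ge(1+1/\gamma)^k\ge2^{k/\gamma}$. So some $B_k$ with $k\le\gamma\log_2N+1\le L(\varepsilon)/2$ has spare capacity. □

We now remove the assumption that all jobs fit.

**Lemma 3.** *Fix $A'\subseteq U$, and form $A$ by withdrawing each job of $A'$ independently with probability at least $\varepsilon$. With probability at least $1-4N^{-7}$, every semi-matching $M$ of $A$ and every machine $v$ satisfy*

$$v\notin Z^-(A')\ \Rightarrow\ D(M)\le a_M(v)+L(\varepsilon), \tag{4}$$

$$v\notin Z^+(A')\ \Rightarrow\ b_M(v)\le L(\varepsilon). \tag{5}$$

*Proof.* Let $W=V\setminus Z^-(A')$, and let $J$ be the jobs of $A'$ with a neighbor in $W$. By Lemma 1, Theorem 1 applies to $J$ and $W$, with $J'=J\cap A$. Assume its conclusion.

Given $M$, form $\mu$ by keeping $\min\{\deg_M(w),c(w)\}$ jobs on each machine $w\in W$. A machine of $W$ has spare capacity under $\mu$ exactly when it is a sink of $M$. Every alternating path for $\mu$ is a path in $H(M)$.

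Let $v\in W$ with $a_M(v)<\infty$, and take a shortest path from a source to $v$. If this path has a machine outside $W$, let $u$ be the job that follows the last such machine. Otherwise its first machine is a source in $W$, and we let $u$ be a job of that machine that $\mu$ does not keep. In both cases $u\in J'$ is unassigned under $\mu$, and $a_M(M(u))\le a_M(v)$. Theorem 1 gives $b_M(M(u))\le L(\varepsilon)$. Now (4) follows from (2).

For (5), define $W$, $J$ and $\mu$ in the same way from $Z^+(A')$, and fix $v\in W$. Add a dummy job $u_v$ whose only eligible machine is $v$. In an optimal semi-matching of $A'$, there is a path from $v$ to a sink, and all its machines lie in $W$. Cancelling this path leaves room on $v$. Hence $J\cup\{u_v\}$ can be assigned to $W$.

Apply Theorem 1 with $u_v$ withdrawn with probability $1/2$, and condition on $u_v$ remaining. The failure probability is then at most $4N^{-8}$. The alternating path from $u_v$ begins with $v$, which gives (5). The total failure probability is at most $(2+4m)N^{-8}\le4N^{-7}$. □

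### C. Comparison with a Smaller Instance

The next lemma concerns a single semi-matching, fixed before the withdrawals. The idea is that overflow moving away from the sources is absorbed at a geometric rate by the places that the withdrawn jobs vacate.

**Lemma 4.** *Fix $A\subseteq U$ and a semi-matching $M$ of $A$. Form $A''$ by withdrawing each job of $A$ independently with probability at least $\varepsilon$. With probability at least $1-N^{-7}$, every machine $v$ satisfies*

$$v\in Z^-(A'')\ \Rightarrow\ a_M(v)\le L(\varepsilon), \tag{6}$$

$$v\in Z^+(A'')\ \Rightarrow\ D(M)\le b_M(v)+L(\varepsilon). \tag{7}$$

*Proof.* For $k\ge0$, let

$$V_k=\{v\in V:a_M(v)\le2k\},\qquad A_k=\{u\in A'':M(u)\in V_k\}.$$

All neighbors of $A_k$ lie in $V_{k+1}$, and no machine outside $V_0$ is a source of $M$. Let $p_k$ be the least overflow of a semi-matching of $A_k$ that uses only $V_k$. Let $q_k=\Phi_c^*(A_k)$ and $F_k=p_k-q_k$. Then $F_k$ is a non-negative integer, $F_0\le n$, and $q_{k+1}\ge q_k$.

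Condition on $A_k$. Start from a semi-matching that attains $p_k$, and cancel $F_k$ augmenting paths to obtain an optimal semi-matching $M_k$ of $A_k$. Let $y_v$ be its load on $v\in V_{k+1}\setminus V_k$. Each cancellation raises only one load, and that is the load of a sink. Hence $y_v\le c(v)$ and $\sum_vy_v\le F_k$.

Extend $M_k$ to $A_{k+1}$ by placing the additional jobs as in $M$. The extension uses only $V_{k+1}$. If no job of $v\in V_{k+1}\setminus V_k$ were withdrawn, the overflow on $v$ would be

$$z_v=\max\{y_v+\deg_M(v)-c(v),0\}\le\min\{y_v,\deg_M(v)\}.$$

Mark $z_v$ of the jobs in $M^{-1}(v)$ before revealing their withdrawals. The actual overflow on $v$ is at most the number of marked jobs that remain. Therefore

$$\mathbb E[p_{k+1}\mid A_k]\le q_k+(1-\varepsilon)F_k.$$

Since $q_{k+1}\ge q_k$, we obtain $\mathbb E[F_{k+1}]\le(1-\varepsilon)\mathbb E[F_k]$. For $k=\lceil8\ln N/\varepsilon\rceil$, it follows that $F_k=0$ with probability at least $1-N^{-7}$. Note that $2k+2\le L(\varepsilon)$.

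Assume $F_k=0$, so that $M_k$ is optimal for $A_k$ and uses only $V_k$. Extend it to a semi-matching $M''$ of $A''$ by placing all other jobs as in $M$. This creates no source.

Suppose that a machine $v\notin V_k$ is reachable from a source in $H(M_k)$. It has load zero under $M_k$ and is not a sink, so $c(v)=0$. Since it is not a source of $M$, it carries no job under $M$, and hence none under $M''$. Thus the same vertices are reachable from the sources in $H(M'')$ as in $H(M_k)$, and the reachable machines have the same loads. By Lemma 1, $M''$ is optimal and $Z^-(A'')\subseteq V_{k+1}$. This proves (6).

For (7), suppose that $D(M)>b_M(v)+L(\varepsilon)$. Take a shortest path in $H(M)$ from $v$ to a sink. By (2), each machine $w$ on it has $a_M(w)>L(\varepsilon)$, so $w\notin V_k$. Under $M''$, such a machine carries exactly its remaining jobs from $M$. Follow the path until the first machine whose next job has been withdrawn, or until its end. That machine is a sink of $M''$, and $v$ reaches it in $H(M'')$. Hence $v\notin Z^+(A'')$. □

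### D. The Locality Theorem

Call a job overloaded (saturated) if all its eligible machines are overloaded (saturated). For $x\in U\cup V$, define the *critical rates*

$$\theta^-(x)\triangleq\sup\{t\in[0,1]:x\text{ is overloaded for }U_t\},$$

$$\theta^+(x)\triangleq\sup\{t\in[0,1]:x\text{ is saturated for }U_t\},$$

with $\sup\emptyset=0$. By Lemma 1, $x$ is overloaded for all $t<\theta^-(x)$ and for no $t>\theta^-(x)$. The same holds for saturation and $\theta^+(x)$.

Let $\delta(x)$ be the distance from $\rho$ to the set $\{0,1,\theta^-(x),\theta^+(x)\}$, and let

$$R(x)\triangleq\frac{65\ln^2N}{\delta(x)}.$$

**Theorem 2.** *For every vertex $x$ and every $r>0$,*

$$\Pr[R(x)\ge r]\le\frac{520\ln^2N}{\sigma r}. \tag{8}$$

*Further, let $\mathcal M$ be an observable list of at most $N$ semi-matchings of $U_\rho$. With probability $1-O(N^{-5})$, every $x\in U_\rho\cup V$ with $R(x)\le N$ has both of the following properties:*

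*(a) Either $a_M(x)\le R(x)$ for all $M\in\mathcal M$, or $D(M)\le a_M(x)+R(x)$ for all $M\in\mathcal M$.*

*(b) Either $b_M(x)\le R(x)$ for all $M\in\mathcal M$, or $D(M)\le b_M(x)+R(x)$ for all $M\in\mathcal M$.*

*Proof.* The critical rates depend only on the numbers $\tau_u$, which are independent of $\rho$. Hence $\Pr[\delta(x)\le z]\le8z/\sigma$, which gives (8).

Now fix $\rho$. Let $\varepsilon$ be a power of $1/2$ with $1/N\le\varepsilon<\min\{\rho,1-\rho\}$. Given $U_{\rho-\varepsilon}$, each of its jobs is absent from $U_\rho$ independently with probability $\varepsilon/(1-\rho+\varepsilon)\ge\varepsilon$. So Lemma 3 applies with $A'=U_{\rho-\varepsilon}$ and $A=U_\rho$.

Given $U_\rho$ and the coin tosses, the list $\mathcal M$ is fixed. Each job of $U_\rho$ is then absent from $U_{\rho+\varepsilon}$ independently with probability $\varepsilon/(1-\rho)\ge\varepsilon$. So Lemma 4 applies to each $M\in\mathcal M$ with $A''=U_{\rho+\varepsilon}$.

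There are at most $\log_2N$ values of $\varepsilon$. With probability $1-O(N^{-5})$, statements (4)–(7) therefore hold for all these values and all $M\in\mathcal M$. Assume that they do.

Let $R(x)\le N$, and choose a power $\varepsilon$ of $1/2$ with $\delta(x)/2\le\varepsilon<\delta(x)$. It is one of the values above, and $L(\varepsilon)+1\le R(x)$. No critical rate of $x$ lies in $[\rho-\varepsilon,\rho+\varepsilon]$. Thus $x$ is either overloaded for $U_{\rho+\varepsilon}$ or not overloaded for $U_{\rho-\varepsilon}$, and likewise for saturation.

If $x$ is a machine, then (a) follows from (6) or (4), and (b) follows from (7) or (5).

Let $x$ be a job. If it is overloaded, apply (6) to $M(x)$ and use $a_M(x)=a_M(M(x))+1$. Otherwise, apply (4) to a neighbor $v$ that is not overloaded, and use $a_M(v)\le a_M(x)+1$. This gives (a). For (b), use

$$b_M(x)=1+\min_{v\in\mathrm{adj}(x)}b_M(v).$$

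Apply (7) to all neighbors if $x$ is saturated, and apply (5) to an unsaturated neighbor otherwise. □

In particular, on this event, a shortest augmenting path of any $M\in\mathcal M$ can contain $x$ only within distance $R(x)$ of one of its ends.

## IV. Two-Sided Path Cancelling (TSPC)

### A. Algorithm Description

Theorem 2 suggests how the search should be organized. A vertex near the sources should not be visited by a long search from the sinks, and conversely. A vertex whose distance has not changed should not be scanned again. TSPC therefore searches from both sides to a common radius $r$, and it repairs the searches after each cancellation. This design is due to Goldberg et al. [12], and the repair rule is that of Even and Shiloach [15].

Outside the repair step, a vertex $x$ has an *$a$-label* exactly when $a_M(x)\le r$, and the label equals $a_M(x)$. The *$b$-labels* are defined in the same way from $b_M$.

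**Algorithm 1: TSPC, with input $M$ and $c$**

```
1: r := 0. Give each source a-label 0 and each sink b-label 0.
2: while some vertex has a-label r and some vertex has b-label r do
3:    r := r + 1. Extend both labelings by one breadth-first step.
4:    while some vertex x has both labels do
5:       Cancel a shortest augmenting path through x.
6:       Repair both labelings.
7:    end while
8: end while
9: return M
```

### B. Implementation Details

We describe the $a$-labels. The $b$-labels are handled symmetrically, with the arcs reversed and sinks in place of sources.

A *supporter* of a labelled vertex is an in-neighbor whose label is smaller by one. A labelled vertex is *supported* if it is a source or has a supporter. Line 3 scans the vertices with label $r-1$ and gives label $r$ to their unlabelled out-neighbors. Line 6 repeatedly takes an unsupported vertex and raises its label by one, erasing the label if it would exceed $r$. Line 5 finds its path by following supporters from $x$ in both labelings.

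We keep doubly linked lists of the supporters of each vertex, of the vertices with each label value, of the unsupported vertices, and of the vertices with both labels. Creating, raising or erasing a label of $x$ takes $O(\deg(x))$ time. Each arc changed by a cancellation takes constant time.

### C. TSPC Optimality

**Theorem 3.** *On every instance, TSPC returns an optimal semi-matching for $\mathcal P_c$. Throughout the run, $r\le N$, $D(M)\ge2r$, and every label is at most the corresponding distance.*

*Proof.* We show by induction that, at line 2, the labels are exact and $D(M)\ge2r+2$. This holds initially. After line 3 the labels are exact and $D(M)\ge2r$. A vertex with both labels then lies on a source-to-sink walk of length at most $2r$, which must be a shortest augmenting path.

Cancelling this path creates no source or sink, and each new arc reverses an arc of the path. Along the path, $a_M$ rises by one and $b_M$ falls by one at each arc. Hence no distance decreases, and $D(M)\ge2r$ is preserved.

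To check the repair, regard a missing $a$-label as $r+1$. After the cancellation, every source still has label 0, and labels still rise by at most one along each arc. These two properties make the labels lower bounds on the distances. They are preserved when an unsupported label is raised. Once every labelled vertex is supported, following supporters gives a path from a source whose length equals the label. So the labels are exact again. The same argument applies to the $b$-labels.

When the inner loop ends, $D(M)\ne2r$, since the midpoint of such a path would have both labels. Finite values of $D(M)$ are even, so $D(M)\ge2r+2$. This completes the induction.

If $D(M)$ is finite at line 2, a shortest augmenting path contains a vertex with $a$-label $r$ and a vertex with $b$-label $r$. Thus TSPC stops only when $D(M)=\infty$, and Lemma 1 gives optimality. Finite distances are less than $N$, so $r\le N$. □

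### D. TSPC Time Complexity

Let $h(x)$ be the largest label of either kind that $x$ ever holds, with $h(x)=0$ if it holds none.

**Lemma 5.** *The run time of TSPC is $O\big(n\log N+\sum_x\deg(x)(1+h(x))\big)$.*

*Proof.* The successive $a$-labels of a vertex are strictly increasing. This remains true across an erasure, because a new label is created only when $r$ has increased. For each label value, the vertex is scanned when it receives the value, when it loses it, and at most once in line 3. The same holds for the $b$-labels.

When $j$ cancellations remain, Lemma 2 shows that a shortest augmenting path contains at most $n/j$ jobs. So the cancelled paths have total length $O(n\log N)$. □

We can now prove the main result.

**Theorem 4.** *For every graph $G$, all capacities $c$, every $\sigma\in(0,1]$, and every observable initial semi-matching, TSPC solves $\mathcal P_c$ for $U_\rho$ exactly in expected time*

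$$O\!\left(\frac{|E|\log^3N}{\sigma}\right).$$

*Proof.* Let $\mathcal M$ be the list of semi-matchings that occur in the run. It is observable and has at most $n+1\le N$ members. Assume the conclusion of Theorem 2. We claim that $h(x)\le\min\{R(x),N\}$ for every $x$. By Theorem 3, it suffices to consider a vertex $x\in U_\rho\cup V$ with $R(x)\le N$.

Under the first alternative of (a), every $a$-label of $x$ is at most $a_M(x)\le R(x)$.

Under the second alternative, suppose that $x$ holds an $a$-label while the radius is $r\ge1$. Repairs do not create labels, so $x$ also held an exact $a$-label just after line 3 raised the radius to $r$. At that moment,

$$2r\le D(M)\le a_M(x)+R(x)\le r+R(x).$$

Hence the label is at most $r\le R(x)$. Property (b) bounds the $b$-labels in the same way, and the claim follows.

By (8),

$$\mathbb E[\min\{R(x),N\}]\le1+\int_1^N\frac{520\ln^2N}{\sigma r}\,dr=O\!\left(\frac{\log^3N}{\sigma}\right).$$

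The exceptional event of Theorem 2 adds only $O(N^{-4})$ to $\mathbb E[h(x)]$, since $h(x)\le N$ always. Lemma 5 completes the proof. □

*Remark 1:* Take $\sigma=1$. By Markov's inequality, for every instance and every $\eta>0$, the expected run time is $O(|E|\log^3N/\eta)$ for all fixed rates $\rho$ outside a set of measure at most $\eta$.

*Remark 2:* Theorem 4 also gives an average-case bound for every job distribution. Fix the machines and capacities. Let jobs draw their eligible sets independently from an arbitrary distribution on non-empty sets, with mean size $d$. Let $T(j)$ be the expected run time of TSPC on $j$ such jobs. For $\sigma=1$, the number $|U_\rho|$ is uniform on $\{0,\dots,n\}$. Therefore

$$\frac1{n+1}\sum_{j=0}^nT(j)=O(m+nd\log^3N).$$

### E. Solving $\mathcal P_{\mathbf g}^{\mathrm{sum}}$ and $\mathcal P_{\mathbf g}^{\max}$

We reduce the cost problems to capacity problems by thresholds, an idea also used in [3]. For a real number $\lambda$, let

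$$c_\lambda(v_i)\triangleq|\{1\le k\le n+1:\beta_i(k)\le\lambda\}|.$$

These capacities do not depend on the withdrawals, and they need not be computed. A machine $v_i$ with load $k$ is a source exactly when $k\ge1$ and $\beta_i(k)>\lambda$. It is a sink exactly when $\beta_i(k+1)\le\lambda$.

List the distinct values $\beta_i(k)$, where $k$ ranges from 1 to the degree of $v_i$ in the remaining graph. Start from any observable semi-matching. For each listed $\lambda$ in increasing order, run TSPC on the current semi-matching with capacities $c_\lambda$. Stop as soon as a run ends with zero overflow.

**Theorem 5.** *For arbitrary convex costs $g_i$, this procedure returns a semi-matching of $U_\rho$ that is optimal for both $\mathcal P_{\mathbf g}^{\mathrm{sum}}$ and $\mathcal P_{\mathbf g}^{\max}$. Its expected run time is $O(K|E|\log^3N/\sigma)$, with $K$ as in (1).*

*Proof.* We may assume $U_\rho\ne\emptyset$. Associate with a semi-matching $M$ the multiset of the $|U_\rho|$ numbers $\beta_i(k)$, $1\le k\le\deg_M(v_i)$. All of them are listed values. Their sum is the sum cost minus $\sum_ig_i(0)$, and their maximum is the maximum differential cost. Exactly $\Phi_{c_\lambda}(M)$ of them exceed $\lambda$.

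A cancellation at threshold $\lambda$ replaces a number above $\lambda$ by a number at most $\lambda$. The path is therefore a cost reducing path in the sense of [1], and it does not raise the overflow at any threshold. By Theorem 3, the output minimizes the overflow at every processed threshold. At all larger thresholds its overflow is zero. Consequently, for every $j$, its $j$th largest number is at most that of any other semi-matching. It is thus optimal for both problems.

The optimal maximum differential cost for $U_\rho$ is a listed value and is at most $\Gamma^*$. So every processed threshold belongs to the fixed set $\Lambda$. For each $\lambda\in\Lambda$, the run at $\lambda$ starts from an observable semi-matching. If that run is not made, we charge for a run from an arbitrary observable semi-matching instead. We now sum Theorem 4 over $\Lambda$. Sorting takes a further $O(|E|\log N)$ time. □

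*Remark 3:* For general real costs, $K$ can be as large as $|E|$, and then the exact bound is not near-linear. Under the positivity assumptions of Section II-C, rounding gives a $(1+\eta)$-approximation for both objectives with $K\le2+\log_{1+\eta}(\Gamma^*/\beta_{\min})$.

## V. Comparison with Phase-Based Algorithms

The algorithms of Hopcroft and Karp [5] and Dinic [6] also cancel shortest augmenting paths, and they underlie the algorithm of [3]. They work in *phases*. A phase builds a new breadth-first search from the sources and cancels shortest paths until $D(M)$ increases. It takes $O(|E|)$ time, and the worst-case number of phases is of order $\sqrt n$. We now determine the smoothed number of phases for $\mathcal P_c$, up to logarithmic factors.

### A. Upper Bound

By Lemma 2, a semi-matching with $D(M)\ge d$ is within $2n/d$ of the optimum. In the smoothed model, the error falls quadratically in $d$.

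**Theorem 6.** *Let $d\ge4$, and let $M$ be an observable semi-matching of $U_\rho$ that always satisfies $D(M)\ge d$. Then*

$$\mathbb E[\Phi_c(M)-\Phi_c^*(U_\rho)]=O\!\left(\frac{n\log^2N}{\sigma d^2}\right). \tag{9}$$

*Consequently, from any observable initial semi-matching, the expected number of phases is $O((n\log^2N/\sigma)^{1/3})$.*

*Proof.* If $d>N$, then $M$ is optimal. So let $d\le N$, and assume the conclusion of Theorem 2 for the list consisting of $M$.

Let $j=\Phi_c(M)-\Phi^*_c(U_\rho)$, and take the $j$ paths of Lemma 2. Along each path, $a_M$ starts at 0, rises by at most one per arc, and ends at a value of at least $d$. The path therefore contains a job $u$ with $a_M(u)=i$ for each odd $i\in[d/4,3d/4]$. There are at least $d/8$ such values of $i$.

Each of these jobs has $R(u)\ge d/4$, since otherwise both alternatives in (a) would fail. Thus

$$j\le\frac8d\,\big|\{u\in U:R(u)\ge d/4\}\big|.$$

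Now (8) gives (9). The exceptional event contributes $O(nN^{-5})$, which is within the bound.

After $d$ phases we have $D(M)\ge d$, and every later phase lowers the overflow by at least one. Choosing $d$ of order $(n\log^2N/\sigma)^{1/3}$ proves the last claim. □

*Remark 4:* Suppose that all of $U$ fits within the capacities. Then $Z^-(U)=\emptyset$. For any fixed withdrawal probability $0<\varepsilon\le1/2$, applying (4) to a source shows that $O(\log^2N/\varepsilon)$ phases suffice with probability at least $1-4N^{-7}$. In this case the rate need not be random.

### B. Lower Bound

**Theorem 7.** *Let $\sigma\le1/2$, and let $\ell\ge1/\sigma$ be an integer. There are a graph with $n=\Theta(\sigma\ell^3)$ jobs of degree two, capacities $c$, and an observable initial semi-matching for which at least $\ell-1=\Omega((n/\sigma)^{1/3})$ phases are needed with probability at least $3/4$.*

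*Proof.* Let $Q=100\ell$. A *chain* with parameter $\kappa$ has machines $v_0,\dots,v_\ell$. For $1\le i\le\ell$, its $i$th *link* consists of $Q$ jobs with eligible set $\{v_{i-1},v_i\}$. The capacity is $\lfloor\kappa/2\rfloor$ on $v_0$, $\kappa$ on each of $v_1,\dots,v_{\ell-1}$, and $Q+1$ on $v_\ell$. Take one disjoint chain for each integer $\kappa\in[(1-\sigma)Q,Q]$. This gives $\Theta(\sigma\ell^3)$ jobs.

Fix $\rho$, and consider the chain with $\kappa=\lceil(1-\rho)Q\rceil\ge50\ell$. Let $X_i$ be the number of remaining jobs in its $i$th link. Define

$$w_1=\lfloor\kappa/2\rfloor,\qquad w_{i+1}=w_i+\kappa+1-X_i\quad(1\le i\le\ell).$$

The increments are independent. Each has mean in $[1,2)$, and their total variance is at most $\ell Q/4=25\ell^2$. By Kolmogorov's inequality, with probability at least $3/4$,

$$15\ell\le w_1-10\ell\le w_i\le w_1+12\ell\le\kappa\qquad(1\le i\le\ell+1).$$

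On this event $X_i-w_i=\kappa+1-w_{i+1}>0$. We may therefore assign $w_i$ jobs of link $i$ to $v_{i-1}$ and the rest to $v_i$. The other chains are assigned arbitrarily, and so is this chain if the event fails.

Now $v_0$ is exactly full, each of $v_1,\dots,v_{\ell-1}$ has overflow one, and $v_\ell$ is the only sink of the chain. A shortest augmenting path moves one job forward in each link that it crosses. Since $w_i\ge\ell$, every link can be crossed until all $\ell-1$ sources are relieved. The path that relieves $v_i$ has length $2(\ell-i)$. These lengths are distinct, and a phase cancels paths of only one length. □

*Remark 5:* Add a machine of capacity zero with $n$ jobs that are eligible only there. A new search from all sources scans its remaining jobs in every phase. The phase method then takes $\Omega(|E|(n/\sigma)^{1/3})$ expected time, while Theorem 4 still applies to TSPC.

*Remark 6:* If a rate $\rho\le1/2$ is known to the adversary in advance, a single chain suffices. It has $100\ell^2$ jobs and forces $\Omega(\sqrt n)$ phases. Thus the randomness of the rate cannot be dropped from Theorem 6.

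## VI. Related Work

We group the closest works by the type of guarantee that they give.

### A. Worst-Case Analysis

Harvey et al. [2] characterized optimal semi-matchings on identical machines by cost reducing paths. Fakcharoenphol et al. [3] obtained an $O(|E|\sqrt N\log N)$ algorithm, and Champati and Liang [1] treated machine-specific convex costs. The algorithm of [1] uses depth-first search and a particular order of cancellations. Our bounds are for TSPC, and we make no claim about that algorithm.

For the problems themselves, the strongest bounds come from general flow algorithms. Chen et al. [9] gave an almost-linear algorithm for minimum-cost flow with polynomially bounded integer data, and the preprint [10] announces near-linear time. These results need no smoothing and have no factor $K$. We therefore do not claim the first near-linear bound for matching. What is new here is such a bound for elementary shortest-path cancelling on arbitrary smoothed graphs, together with the structural statements in Theorems 1, 2 and 6.

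TSPC is a simple form of incremental breadth-first search [12], which was developed from the Boykov–Kolmogorov algorithm [16] for graph cuts in computer vision. The sets $Z^\pm$ belong to the Dulmage–Mendelsohn decomposition [13], and their monotonicity is the usual nesting of parametric minimum cuts [14].

### B. Average-Case and Smoothed Analysis

Motwani [7] showed that expansion gives short augmenting paths, and applied this to random graphs of at least logarithmic average degree. Bast et al. [8] reduced the requirement to a sufficiently large constant degree, obtaining $O(|E|\log N)$ time. These are the closest predecessors of Theorem 4. They have fewer logarithmic factors and also cover non-bipartite graphs, but they depend on the random graph model. The growth argument in Theorem 1 follows their pattern, with a count of matroid circuits in place of expansion. Such a combination of counting and a union bound is in the spirit of Karger's sampling theorems [17].

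Chaudhuri et al. [18] bounded the expected total length of augmenting paths by $O(n\log n)$ when the jobs of an arbitrary graph arrive in random order. Bernstein et al. [19] proved an $O(n\log^2n)$ bound for adversarial order. They use a monotone measure of how close each machine is to saturation, which resembles our use of critical rates. These works bound the lengths of the paths rather than the work needed to find them. The implementation in [19] takes $\tilde O(|E|\sqrt n)$ time.

Brunsch et al. [20] gave a smoothed analysis of the successive shortest path algorithm for minimum-cost flow. They perturb real edge costs and obtain a polynomial bound. Problem $\mathcal P_c$ has no edge costs, and our model perturbs the set of jobs instead.

## VII. Conclusion

We have analyzed path cancelling on arbitrary placement graphs when jobs are withdrawn at a small random rate. In this model, a vertex takes part in a deep search only if the rate is close to one of its two critical rates, or to 0 or 1. A two-sided incremental search exploits this fact and finds an exact maximum matching in $O(|E|\log^3N/\sigma)$ expected time. Rebuilding the search in every phase can cost a polynomial factor more. The same algorithm minimizes the sum cost and the maximum differential cost, with an additional factor $K$ in the run time. It remains open whether an equally simple algorithm can avoid this factor, and whether depth-first cancelling admits a similar analysis.
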